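# Quasi-equilibrium problems in arbitrary Hausdorff topological vector spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a compact convex subset of a Hausdorff topological vector space. Suppose that an upper semicontinuous self-map of $X$ with closed convex values meets, at every point, a self-map with convex values and open fibers. We prove that some fixed point of the first map is a limit of fixed points of the second. Consequently the Aubin–Mosco theorem on quasi-variational inequalities, with its usual closedness condition, holds on $X$ for quasi-concave functions and without local convexity, admissibility or a separating dual. The Shafer–Sonnenschein theorem extends to such strategy sets, for any number of agents. We also replace the closedness condition by a condition on the constraints alone, stated in terms of visible points. For a constraint map on a convex subset of a metrizable topological vector space, this condition is necessary if all two-agent economies built on the map are to have equilibria. The main tool is a selection theorem for chain maps modulo 2.

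*Keywords:* Quasi-equilibrium; Non-locally convex space; Local intersection property; Chain selection; Abstract economy; Visible point

## 1. Introduction

Given a set $X$, a multimap $S:X\multimap X$ and a function $\varphi:X\times X\to\bar R$, the *quasi-equilibrium problem* (QEP) asks for

$$\hat x\in S(\hat x)\quad\text{with }\varphi(\hat x,u)\le 0\text{ for all }u\in S(\hat x).$$

In the *generalized* problem (GQEP) there is a second multimap $T:X\multimap Y$, and one asks for

$$\hat x\in S(\hat x),\ \hat y\in T(\hat x)\quad\text{with }\varphi(\hat x,\hat y,u)\le 0\text{ for all }u\in S(\hat x).$$

Let $X$ be a compact convex subset of a Hausdorff topological vector space (t.v.s.) $E$. For $S\equiv X$, Fan's inequality [10] gives a solution if $\varphi$ is lower semicontinuous in $x$, quasi-concave in $u$ and nonpositive on the diagonal. Nothing more is required of $E$. The basic result for moving constraints goes back to Mosco [13] and Aubin [1]. It takes $S$ upper semicontinuous with nonempty closed convex values, and assumes that

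$$\{x\in X:\varphi(x,u)\le0\text{ for all }u\in S(x)\}\quad\text{is closed.}\tag{C}$$

Its proof adds continuous linear functionals to $\varphi$. It therefore needs enough functionals, and a form of concavity that survives the addition; see Zhou and Chen [20]. Tian and Zhou [17] relaxed the concavity by selection arguments, under further hypotheses. For lower semicontinuous constraints in Banach and Euclidean spaces, see [4,5].

Chen, Lin and Park [8] studied these problems beyond locally convex spaces, in two separate settings. Their results based on fixed points assume that $X$ is admissible in the sense of Klee. The form of the Aubin–Mosco theorem that they use [8, Lemma 7], due to Park, assumes that $E^*$ separates points.

We show that on a compact convex set the Aubin–Mosco theorem needs neither assumption. This follows from Theorem 2, a special case of which reads:

*If $S:X\multimap X$ is upper semicontinuous with closed convex values, $P:X\multimap X$ has convex values and open fibers, and $S(x)\cap P(x)\ne\emptyset$ for all $x$, then $\operatorname{Fix}S\cap\overline{\operatorname{Fix}P}\neq\emptyset$.*

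For $S\equiv X$ this is the Fan–Browder theorem [3]. For $P\equiv X$ it is Kakutani's theorem without local convexity, whose single-valued case is the Schauder conjecture, treated by Cauty [6,7]. We claim no novelty for these two cases and do not use them. Our concern is to satisfy both requirements at once. In a locally convex space a partition of unity suffices. In general, a convex combination of many points close to $S(x)$ may be far from $S(x)$. Admissibility does not directly help either, since $x\in P(x)$ must hold exactly and the fibers of $P$ have no uniform size.

We then ask when (C) can be omitted. According to [8, Theorem 12], continuity of $S$ is enough if $\varphi$ is concave in $u$, but this fails already in $R^3$. We introduce *visible lower semicontinuity* and prove that it is enough. We also prove that, for abstract economies, it is the exact replacement for the open fibers assumed by Yannelis and Prabhakar [19] and in [8, Theorem 5]. The precise sense is given in Theorem 9.

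The idea of using chain maps in place of continuous approximations is Cauty's; see [7]. Gluing countably many approximations with summable errors is familiar from Haver's property C [12]. Lemma 4 is a double point argument of Borsuk–Ulam type, akin to Gromov's estimate of the filling radius by the width [11].

## 2. Preliminaries

All spaces are Hausdorff, vector spaces are real, and compact convex domains are nonempty. A *map* $P:X\multimap Y$ may have empty values. Its *fibers* are the sets $P^-(u)=\{x:u\in P(x)\}$, and $\bar P(x)=\overline{P(x)}$. A map is *closed* if its graph is closed. We write u.s.c. and l.s.c. for upper and lower semicontinuous. A *Kakutani map* into a compact convex set is an u.s.c. map with nonempty closed convex values, or equivalently a closed map with nonempty convex values.

An *F-seminorm* on a t.v.s. $E$ is here a continuous function $\|\cdot\|:E\to[0,\infty)$ with $\|0\|=0$, $\|a+b\|\le\|a\|+\|b\|$, and $\|ta\|\le\|a\|$ for $|t|\le1$. Every neighborhood of $0$ contains a ball of some F-seminorm. Given an F-seminorm and nonempty compact sets $A,B$, put

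$$e(A,B)=\sup_{a\in A}\inf_{b\in B}\|a-b\|.$$

We identify points with singletons. The function $e$ satisfies the triangle inequality. If $B$ is convex, $t_i\ge0$ and $\sum_{i=1}^n t_i=1$, then

$$e\Big(\sum t_iA_i,B\Big)\le\sum e(A_i,B).\tag{1}$$

**Lemma 1.** *Let $X$ be a compact convex subset of a t.v.s., $S:X\multimap X$ a Kakutani map, and $\|\cdot\|$ an F-seminorm. There are a compact metric space $(\Lambda,d)$, a continuous surjection $\pi:X\to\Lambda$ and points $x_\lambda\in\pi^{-1}(\lambda)$ such that, with $T(\lambda)=S(x_\lambda)$,*

(i) *$\|x-x'\|\le d(\pi x,\pi x')$;*

(ii) *$e(S(x),T(\pi x))=0$ for all $x\in X$; and*

(iii) *$e(T(\lambda'),T(\lambda))\to0$ as $\lambda'\to\lambda$.*

**Proof.** We define continuous pseudometrics $d_0\le d_1\le\cdots$ on $X$, starting with $d_0(x,x')=\|x-x'\|$. Given $d_{n-1}$, the open sets

$$N_n(y)=\{x:e(S(x),S(y))<1/n,\ d_{n-1}(x,y)<1/n\},\qquad y\in X,$$

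cover $X$. Take a finite partition of unity $(\psi_j)$ subordinate to this cover, and put $d_n(x,x')=d_{n-1}(x,x')+\sum_j|\psi_j(x)-\psi_j(x')|$. Let $\Lambda$ be the metric quotient of $X$ for $d=d_0+\sum_{n\geq1}2^{-n}\min\{1,d_n\}$. Then (i) holds.

The partitions of unity are constant on $\pi^{-1}(\lambda)$. So for each $n$ this set lies in some $N_n(y_n)$. Let $x_\lambda$ be a cluster point of $(y_n)$, and let $\pi x=\lambda$. Since $d_k(x,y_n)<1/n$ for $n>k$, we have $\pi x_\lambda=\lambda$. Moreover

$$e(S(x),S(x_\lambda))\le 1/n+e(S(y_n),S(x_\lambda)),$$

and the right side has lower limit $0$. This proves (ii). Finally, the open set $\{x:e(S(x),T(\lambda))<\varepsilon\}$ contains $\pi^{-1}(\lambda)$. By compactness it contains the preimage of a ball about $\lambda$, which gives (iii). □

All chains and homology groups have coefficients in $Z_2$. We write $C(L)$ for the chain complex of a simplicial complex $L$, and $\operatorname{Sing}(Y)$ for the singular complex of a space $Y$. The union of the images of the simplices of a singular chain $c$ is denoted by $|c|$. For a metric space $Y$, the singular simplices of diameter less than $\eta$ generate a subcomplex $\operatorname{Sing}^\eta(Y)$. See [15] for the standard constructions used below.

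**Lemma 2.** *Let $C'\subset C$ and $D$ be chain complexes over a field. A chain map $\phi:C'\to D$ extends to $C$ if it sends every cycle of $C'$ that bounds in $C$ to a boundary.*

**Proof.** The complex $D$ splits into the spaces $H_k(D)$, placed in degree $k$, and complexes $W_k\xrightarrow{\rm id}W_k$ in degrees $k+1,k$. A chain map into the latter is an arbitrary linear map $C'_k\to W_k$, so it extends. The component $C_k'\to H_k(D)$ vanishes on $C'_k\cap\partial C_{k+1}$. It therefore extends to a linear map on $C_k$ that vanishes on $\partial C_{k+1}$. □

**Lemma 3** (Thom [16]). *Every class in $H_k(Y;Z_2)$ has the form $f_*[M]$, where $M$ is a closed smooth $k$-manifold and $f:M\to Y$ is continuous.*

Thom's statement concerns finite polyhedra, and every singular class comes from one.

The next lemma fills cycles of high dimension using convex combinations of only two points.

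**Lemma 4.** *Let $O\subset O'$ be subsets of a Euclidean space. Suppose that $O$ is covered by relatively open sets $W_1,\dots,W_q$ such that $[a,b]\subset O'$ whenever $a,b$ lie in the same $W_i$. Then $H_k(O)\to H_k(O')$ is zero for $k>q$.*

**Proof.** By Lemma 3 it suffices to consider a class $f_*[M]$ with $M$ connected. A partition of unity subordinate to the sets $f^{-1}(W_i)$ defines $\psi:M\to R^q\subset R^{k-1}$. The symmetric open set

$$\Omega=\bigcup_i f^{-1}(W_i)\times f^{-1}(W_i)$$

contains every pair $(a,b)$ with $\psi(a)=\psi(b)$. Let $Z_2$ act on $M\times M$ by exchanging the factors. The formula $m\{a,b\}=\frac12(f(a)+f(b))$ defines a continuous function $m:\Omega/Z_2\to O'$.

Give $M$ a Riemannian metric. For small $r>0$, the pairs $(\exp_cv,\exp_c(-v))$ with $|v|\le r$ form a closed tubular neighborhood of the diagonal, contained in $\Omega$. Remove its interior from $M\times M$ and divide by $Z_2$. The result is a compact smooth $2k$-manifold $N$ whose boundary is the projectivized tangent bundle of $M$. Let $\xi$ be the line bundle associated with the double cover of $N$. On each fiber $RP^{k-1}$ of $\partial N\to M$ it is the tautological bundle.

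The odd function $\psi(a)-\psi(b)$ is a section of $\xi^{\oplus(k-1)}$. It has no zero on the compact set $N\setminus(\Omega/Z_2)$. Approximate it by a smooth section with the same property that is transverse to the zero section, both on $N$ and on $\partial N$. The zeros form a compact $(k+1)$-manifold $N_0\subset\Omega/Z_2$ with $\partial N_0=N_0\cap\partial N$.

Let $p:\partial N_0\to M$ be the projection. The preimage of a regular value is the zero set of a transverse section over a fiber. So the degree of $p$ modulo 2 is

$$\langle w_1(\xi)^{k-1},[RP^{k-1}]\rangle=1.$$

Shrinking $v$ to $0$ gives a homotopy in $O'$ from $m|_{\partial N_0}$ to $f\circ p$. Hence $f_*[M]=m_*[\partial N_0]=0$ in $H_k(O')$. □

Let $\Lambda$ be a metric space and $\Delta$ a simplex. A *chain selection* of a map $F:\Lambda\multimap\Delta$ is an augmentation-preserving chain map $\phi:\operatorname{Sing}^\eta(\Lambda)\to\operatorname{Sing}(\Delta)$, for some $\eta>0$, such that $|\phi(\tau)|\subset F(|\tau|)$ for every singular simplex $\tau$ in its domain.

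**Lemma 5.** *Let $Q$ be a convex polytope, $\Lambda$ a metric space, and $F_k:\Lambda\multimap\Delta_k$ $(k=1,\dots,n)$ closed maps into simplices, each having a chain selection. Let $\pi:Q\to\Lambda$ and $G:Q\times\Delta_1\times\dots\times\Delta_n\to Q$ be continuous. Then there are $x\in Q$ and $\mu_k\in F_k(\pi x)$ with $x=G(x,\mu_1,\dots,\mu_n)$.*

**Proof.** Let $\phi_k$ be the chain selections, and give $Q$ a Euclidean metric. For small $\eta$, compose the following chain maps, starting from $\operatorname{Sing}^\eta(Q)$: the $(n+1)$-fold Alexander–Whitney diagonal, the map $\mathrm{id}\otimes\phi_1\pi_\#\otimes\dots\otimes\phi_n\pi_\#$, the Eilenberg–Zilber cross product, and $G_\#$. This gives an augmentation-preserving chain map $\Phi:\operatorname{Sing}^\eta(Q)\to\operatorname{Sing}(Q)$. Every point of $|\Phi(\tau)|$ has the form

$$G(x,\mu_1,\dots,\mu_n),\qquad x\in|\tau|,\quad\mu_k\in F_k(\pi|\tau|).\tag{2}$$

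Let $K$ be a triangulation of $Q$ of mesh $h<\eta$. Ordering its vertices gives $\iota:C(K)\to\operatorname{Sing}^\eta(Q)$. Subdivision followed by simplicial approximation gives an augmentation-preserving chain map $r:\operatorname{Sing}(Q)\to C(K)$ such that each simplex of $r(c)$ is a face of a simplex of $K$ meeting $|c|$.

Since $Q$ is acyclic, the Hopf trace formula shows that the traces of $r\Phi\iota$ sum to $1$ in $Z_2$. So some simplex $\tau$ of $K$ occurs in $r\Phi\iota(\tau)$. For this $\tau$, one of the points (2) is within $h$ of the corresponding $x$. Now let $h\to0$, and use compactness and the closedness of the $F_k$. □

## 3. Selection and fixed point theorems

Fix an F-seminorm on a t.v.s. $E$, a compact metric space $(\Lambda,d)$, and a map $T:\Lambda\multimap E$ with nonempty compact convex values that satisfies Lemma 1(iii). For finite $A\subset\Lambda$, let $\Delta(A)$ be the simplex of probability vectors on $A$. For $\mu\in\Delta(A)$ and $\lambda,\lambda'\in\Lambda$ we write

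$$T(\mu)=\sum_{a\in A}\mu(a)T(a),\qquad e_T(\mu,\lambda)=e(T(\mu),T(\lambda)),\qquad e_T(\lambda',\lambda)=e(T(\lambda'),T(\lambda)).$$

Since compact sets are bounded, $e(T(\mu),T(\mu'))\to0$ as $\mu-\mu'\to0$. In particular $e_T(\mu,\lambda)$ is continuous in $\mu$. By (1), convex combinations satisfy

$$e_T\Big(\sum t_i\mu_i,\lambda\Big)\le\sum e_T(\mu_i,\lambda).\tag{3}$$

It is essential that the set $D$ in the following theorem is arbitrary.

**Theorem 1.** *Let $\emptyset\ne D\subset\Lambda$ and $\varepsilon>0$. There are a finite set $A\subset D$, an open set $U\supset D$, and a closed map $F:\Lambda\multimap\Delta(A)$ having a chain selection, such that for $\lambda\in U$ and $\mu\in F(\lambda)$,*

(a) *$d(\lambda,a)\le\varepsilon$ for all $a\in\operatorname{supp}\mu$; and*

(b) *$e_T(\mu,\lambda')\le\varepsilon$ for some $\lambda'$ with $d(\lambda,\lambda')\le\varepsilon$.*

**Proof.** *Step 1: Choice of constants.* Take nonempty closed sets $B_1,\dots,B_m$ of diameter at most $\varepsilon/2$ whose interiors cover $\Lambda$. Put $\theta=4^{-m}\varepsilon$. By compactness, each $B_v$ has a finite subset $Y_v$ such that every $\lambda\in B_v$ satisfies $e_T(\lambda,y)<\theta$ for some $y\in Y_v$. Put $q=\prod_v\#Y_v$.

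By Lebesgue's covering lemma there is $\eta\in(0,\varepsilon/2]$ with two properties. First, every set of diameter less than $3\eta$ lies in some $B_v$. Second, whenever such a set $\rho$ lies in $B_v$, there is $\lambda\in B_v$ with

$$e_T(a,\lambda)<\theta/(q+2)\quad\text{for all }a\in\rho.\tag{4}$$

Choose a finite $A\subset D$ such that $U=\{\lambda:d(\lambda,A)<\eta\}$ contains $D$. Note that $q$ was fixed before $A$.

For $\lambda\in U$ let $F(\lambda)$ consist of all $\mu$ satisfying (a) and (b). For $\lambda\notin U$ let $F(\lambda)=\Delta(A)$. Condition (a) is closed in $(\lambda,\mu)$. So is (b), by the compactness of $\Lambda$, the triangle inequality and Lemma 1(iii). Thus $F$ is closed.

*Step 2: The carriers.* For $\emptyset\ne\sigma\subset\{1,\dots,m\}$ and $j\ge0$, let $O_\sigma^j$ be the set of $\mu\in\Delta(A)$ such that, for each $v\in\sigma$,

$$\operatorname{supp}\mu\subset B_v\quad\text{and}\quad e_T(\mu,\lambda)<4^j\theta\ \text{ for some }\lambda\in B_v.$$

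These sets increase with $j$ and decrease as $\sigma$ grows. The set $O^j_\sigma$ is covered by the relatively open sets

$$\{\mu\in O_\sigma^j:e_T(\mu,y_v)<2\cdot4^j\theta\text{ for all }v\in\sigma\},\qquad (y_v)\in\prod_{v\in\sigma}Y_v,$$

of which there are at most $q$. By (3), a segment with both ends in one of them lies in $O_\sigma^{j+1}$. Lemma 4 shows that

$$H_k(O^j_\sigma)\to H_k(O_\sigma^{j+1})\quad\text{is zero for }k>q.\tag{5}$$

*Step 3: A chain map.* Let $L$ be the complex of subsets of $A$ of diameter less than $3\eta$. Let $L_\sigma$ consist of its simplices contained in $\bigcap_{v\in\sigma}B_v$. Then $L=\bigcup_vL_{\{v\}}$. Order $A$, and let $\iota:C(L)\to\operatorname{Sing}(\Delta(A))$ send each simplex to the corresponding affine simplex. By (3) and (4), $\iota$ sends the simplices of $L_\sigma$ of dimension at most $q+1$ into $O^0_\sigma$.

We construct a chain map $\phi:C(L)\to\operatorname{Sing}(\Delta(A))$ that equals $\iota$ in degrees at most $q$ and satisfies

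$$\phi(C(L_\sigma))\subset\operatorname{Sing}(O_\sigma^{m-\#\sigma+1})\quad\text{for all }\sigma.\tag{6}$$

We use downward induction on $\#\sigma$. Put $j=m-\#\sigma$. Let $L'_\sigma$ be the union of the $q$-skeleton of $L_\sigma$ and all $L_{\sigma'}$ with $\sigma'\supsetneq\sigma$. On $C(L'_\sigma)$ the map $\phi$ is already defined, with values in $\operatorname{Sing}(O^j_\sigma)$.

Let $c$ be a $k$-cycle of $L'_\sigma$ with $c=\partial b$ in $L_\sigma$. If $k\le q$, then $\phi(c)=\partial\iota(b)$ bounds in $O^0_\sigma$. If $k>q$, then $\phi(c)$ bounds in $O_\sigma^{j+1}$ by (5). By Lemma 2, $\phi$ extends to a chain map $C(L_\sigma)\to\operatorname{Sing}(O_\sigma^{j+1})$. A simplex $\rho$ of $L_\sigma$ outside $L'_\sigma$ satisfies $\{v:\rho\subset B_v\}=\sigma$, so the extensions for different $\sigma$ do not conflict. This proves (6).

Since $\Delta(A)$ is acyclic, $\phi$ extends further to the complex of all nonempty subsets of $A$.

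*Step 4: The chain selection.* For $\lambda\in\Lambda$ let $\nu(\lambda)$ be a nearest point of $A$. Send a singular simplex to the set of $\nu$-images of its vertices if these are distinct, and to $0$ otherwise. This defines a chain map $\nu_\#$.

Let $\tau$ be a singular simplex of diameter less than $\eta$ with $\nu_\#\tau\neq0$. If $|\tau|\not\subset U$, then $F(|\tau|)=\Delta(A)$. Otherwise $\nu_\#\tau$ has diameter less than $3\eta$, so it belongs to some $L_{\{v\}}$. For a vertex $\lambda$ of $\tau$, all of $B_v$ is within $\varepsilon$ of $\lambda$. By (6),

$$|\phi\nu_\#\tau|\subset O^m_{\{v\}}\subset F(\lambda).$$

Hence $\phi\nu_\#$ is a chain selection of $F$. □

Hypothesis (ii) of our main theorem is the local intersection property of Wu and Shen [18], with the common point chosen in $S(z)$. It holds if $P$ has open fibers and meets $S$ at every point.

**Theorem 2.** *Let $X$ be a compact convex subset of a t.v.s., $S:X\multimap X$ a Kakutani map, and $P:X\multimap X$ a map such that*

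(i) *$P$ has convex values; and*

(ii) *for each $z\in X$ there is $u_z\in S(z)$ with $z\in\operatorname{Int}P^-(u_z)$.*

*Then $\operatorname{Fix}S\cap\overline{\operatorname{Fix}P}\ne\emptyset$.*

**Proof.** Fix an F-seminorm and $\varepsilon>0$. We shall find $x,y\in X$ with

$$x\in P(x),\qquad\|x-y\|<\varepsilon,\qquad e(x,S(y))\le3\varepsilon.\tag{7}$$

This suffices. Indeed, it yields nets $x_\alpha\in\operatorname{Fix}P$, $y_\alpha\in X$ and $w_\alpha\in S(y_\alpha)$ with $x_\alpha-y_\alpha\to0$ and $x_\alpha-w_\alpha\to0$. Since $S$ is closed, any cluster point of $(x_\alpha)$ is a fixed point of $S$.

*Step 1: Local selections of $P$.* Take $\Lambda,\pi,x_\lambda,T$ from Lemma 1, and let $a\in\Lambda$. The compact set $\pi^{-1}(a)$ is covered by finitely many sets $\operatorname{Int}P^-(u_z)$ with $\pi z=a$. For some $\delta(a)>0$ they also cover the compact set $\{x:d(\pi x,a)\le\delta(a)\}$. Let $Q_a$ be the convex hull of these finitely many $u_z$. A partition of unity gives a continuous $g_a:X\to Q_a$ with

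$$g_a(x)\in P(x)\quad\text{whenever }d(\pi x,a)\le\delta(a).\tag{8}$$

By Lemma 1(ii) and (1),

$$e(Q_a,T(a))=0.\tag{9}$$

*Step 2: Sorting by the size of $\delta$.* Put $\varepsilon_k=2^{-k}\varepsilon$ and $\eta_0=\varepsilon$. By Lemma 1(iii) and Lebesgue's lemma, we can choose $\eta_k\in(0,\varepsilon_k]$ inductively so that every $\lambda\in\Lambda$ admits a point $\lambda_k$ with

$$d(\lambda,\lambda_k)<\eta_{k-1},\qquad e_T(\lambda',\lambda_k)<\varepsilon_k\ \text{ whenever }d(\lambda,\lambda')\le\eta_k.\tag{10}$$

The sets $D_k=\{a:\delta(a)\ge\eta_k\}$, $k\ge1$, cover $\Lambda$. Apply Theorem 1 to each nonempty $D_k$, with $\eta_k$ in place of $\varepsilon$, to obtain $A_k$, $U_k$ and $F_k$. There is a finite set $J$ such that the $U_k$, $k\in J$, cover $\Lambda$. Let $(\beta_k)_{k\in J}$ be a partition of unity subordinate to this cover.

*Step 3: A fixed point of $P$.* Let $Q\subset X$ be the polytope spanned by the $Q_a$ with $a\in\bigcup_{k\in J}A_k$. By Lemma 5 there are $x\in Q$ and $\mu_k\in F_k(\pi x)$ such that

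$$x=\sum_{k\in J}\beta_k(\pi x)\,w_k,\qquad w_k=\sum_{a\in A_k}\mu_k(a)g_a(x).$$

Put $\lambda=\pi x$, and call $k\in J$ *active* if $\beta_k(\lambda)>0$. For active $k$ we have $\lambda\in U_k$. So by Theorem 1(a), every $a\in\operatorname{supp}\mu_k$ satisfies $d(\lambda,a)\le\eta_k\le\delta(a)$. By (8) and (i), $x\in P(x)$.

*Step 4: The distance to $S$.* Choose $\lambda_k$ as in (10) for all $k\ge1$. Since $d(\lambda,\lambda_{k+1})<\eta_k$,

$$e(T(\lambda_{k+1}),T(\lambda_k))<\varepsilon_k.\tag{11}$$

Let $k$ be active. By (9), $e(w_k,T(\mu_k))=0$. By Theorem 1(b), $e_T(\mu_k,\lambda')\le\eta_k$ for some $\lambda'$ within $\eta_k$ of $\lambda$. So (10) gives

$$e(w_k,T(\lambda_k))\le2\varepsilon_k.\tag{12}$$

We claim that every convex combination $w$ of the points $w_l$, with $l\ge k$ active, satisfies

$$e(w,T(\lambda_k))\le3\sum_{l\ge k}\varepsilon_l.$$

This is vacuous for large $k$. Suppose it holds for $k+1$, and write $w=tw_k+(1-t)w'$, where $w'$ involves only indices greater than $k$ and either term may be absent. By (11), $e(w',T(\lambda_k))\le\varepsilon_k+3\sum_{l>k}\varepsilon_l$. Together with (12) and (1), this proves the claim.

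For $k=1$ we get $e(x,T(\lambda_1))\le3\varepsilon$. Put $y=x_{\lambda_1}$. Then $S(y)=T(\lambda_1)$ and $\|x-y\|\le d(\lambda,\lambda_1)<\varepsilon$. This is (7). □

## 4. Quasi-equilibrium problems

We treat systems first. An *economy* is a family $(X_i,S_i,P_i)_{i\in I}$, with $I$ of any cardinality and $X=\prod_iX_i$, such that for each $i$:

(E1) $X_i$ is a compact convex subset of a t.v.s.;

(E2) $S_i:X\multimap X_i$ has nonempty convex values, and $\bar S_i$ is u.s.c.;

(E3) $P_i:X\multimap X_i$ has open fibers, and $x_i\notin\operatorname{co}P_i(x)$ for all $x\in X$.

A point $x$ is *feasible* if $x_i\in\bar S_i(x)$ for all $i$. As in [2,19], a feasible point is an *equilibrium* if $S_i(x)\cap P_i(x)=\emptyset$ for all $i$.

**Theorem 3.** *Every economy has a feasible point that lies, for each $i\in I$, in the closure of $\{x:\bar S_i(x)\cap P_i(x)=\emptyset\}$. In particular, an equilibrium exists if all the sets $\{x:S_i(x)\cap P_i(x)=\emptyset\}$ are closed.*

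**Proof.** The map $S=\prod_i\bar S_i$ is a Kakutani map, and the feasible set $Z=\operatorname{Fix}S$ is compact. Suppose that the first assertion fails. Then the interiors of the sets $W_i=\{x:\bar S_i(x)\cap P_i(x)\ne\emptyset\}$ cover $Z$. Choose a finite $I_0\subset I$ and closed sets $M_i\subset W_i$, $i\in I_0$, whose interiors cover $Z$. Put

$$P(x)=\{u\in X:u_i\in\operatorname{co}P_i(x)\text{ for all }i\in I_0\text{ with }x\in M_i\}.$$

This set is convex and meets $S(x)$. Each $\operatorname{co}P_i$ has open fibers, so

$$P^-(u)=\bigcap_{i\in I_0}\big((X\setminus M_i)\cup(\operatorname{co}P_i)^-(u_i)\big)$$

is open. By (E3), $P$ has no fixed point in the neighborhood $\bigcup M_i$ of $Z$. This contradicts Theorem 2. □

**Corollary 4.** *Let $X$ be a compact convex subset of a t.v.s., $S:X\multimap X$ a Kakutani map, and $\varphi:X\times X\to\bar R$ a function such that*

(i) *$\varphi(x,u)$ is l.s.c. in $x$ for each $u$; and*

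(ii) *$x\notin\operatorname{co}\{u:\varphi(x,u)>0\}$ for each $x$.*

*If* (C) *holds, then there is $\hat x\in S(\hat x)$ with $\varphi(\hat x,u)\le0$ for all $u\in S(\hat x)$.*

**Proof.** Apply Theorem 3 to one agent, with $P(x)=\{u:\varphi(x,u)>0\}$. □

**Remark.** Condition (ii) holds if $\varphi$ is quasi-concave in $u$ and $\varphi(x,x)\le0$. It also holds if $\varphi$ is 0-diagonally concave in the sense of [20]. Thus Corollary 4 removes the separating dual from [8, Lemma 7] and weakens its concavity assumption. A multimap $\Phi:X\times X\multimap\bar R$ that is l.s.c. in $x$ can be treated by taking $\varphi=\sup\Phi$.

**Corollary 5.** *Let $X,Y$ be compact convex subsets of t.v.s., and $S:X\multimap X$, $T:X\multimap Y$ Kakutani maps. Suppose that $\varphi:X\times Y\times X\to\bar R$ satisfies:*

(i) *$\varphi(x,y,u)$ is l.s.c. in $(x,y)$ and quasi-concave in $u$;*

(ii) *$\varphi(x,y,x)\le0$ for all $(x,y)\in X\times Y$; and*

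(iii) *$\{(x,y):\varphi(x,y,u)\le0\text{ for all }u\in S(x)\}$ is closed.*

*Then the GQEP has a solution.*

**Proof.** Apply Theorem 3 on $X\times Y$ with constraints $S(x)$ and $T(x)$, and with $P_1(x,y)=\{u:\varphi(x,y,u)>0\}$ and $P_2\equiv\emptyset$. □

The next result is the theorem of Shafer and Sonnenschein [14] in arbitrary t.v.s.

**Corollary 6.** *An economy has an equilibrium if each $S_i$ is l.s.c. and each $P_i$ has open graph in $X\times X_i$.*

**Proof.** Let $u\in S_i(z)\cap P_i(z)$. There are open sets $N\ni z$ and $V\ni u$ with $V\subset P_i(x)$ for $x\in N$, and $S_i(x)$ meets $V$ for $x$ near $z$. So $\{x:S_i(x)\cap P_i(x)\ne\emptyset\}$ is open, and Theorem 3 applies. □

## 5. Quasi-equilibrium problems without the closedness condition

Continuity of $S$ cannot replace (C).

**Example.** Let $X=\{(a,b,s)\in[0,1]^3:a^2\le b\}$. With the convention $0/0=0$, put

$$h(a,b,s)=\max\{-s,\ s+2a^2/b-2\},\qquad S(a,b,s)=\{(s,s^2)\}\times[0,1].$$

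The function $h$ is bounded, convex and l.s.c., and $S$ is a continuous Kakutani map. So $\varphi(x,u)=h(x)-h(u)$ is l.s.c. in $x$, concave in $u$ and zero on the diagonal.

The fixed points of $S$ are the points $x=(s,s^2,s)$. If $s=0$, then $h(0,0,r)=-r$ on $S(x)$, which is minimal only at $r=1$. If $s>0$, then $h(s,s^2,r)=r$, which is minimal only at $r=0$. Hence the QEP has no solution.

**Remark.** The function $-\varphi$ is a counterexample to [8, Theorem 12], whose proof applies Berge's theorem to a function that is only separately semicontinuous. The example also shows that the closure in Theorem 2 is needed: take $P(x)=\{u:h(u)<h(x)\}$ on $\operatorname{Fix}S$ and $P(x)=X$ elsewhere.

For a nonempty closed convex set $B$ and a point $u$, the set of points of $B$ *visible* from $u$ (see [9]) is

$$\operatorname{Vis}(u,B)=\{y\in B:[u,y]\cap B=\{y\}\}.$$

Every segment from $u$ to a point of $B$ contains a visible point. If $u\in B$, then $\operatorname{Vis}(u,B)=\{u\}$. If $y\in B$ is not visible from $u$, then $y+t(u-y)\in B$ for all small $t>0$.

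Let $S$ be a map with nonempty convex values from a topological space into a t.v.s. We call $S$ *visibly l.s.c.* if, for every $z$, every $u\in S(z)$ and every neighborhood $V$ of $u$,

$$\operatorname{Vis}(u,\bar S(x))\subset V\quad\text{for all }x\text{ near }z.$$

A map with open fibers is visibly l.s.c. If $S$ is visibly l.s.c., then $\bar S$ is l.s.c.

**Theorem 7.** *An economy has an equilibrium if each $S_i$ is visibly l.s.c.*

**Proof.** Put $B_i=\bar S_i$, and let $Z$ be the feasible set. Suppose that there is no equilibrium. We shall enlarge the constraints, without changing $Z$, so as to contradict Theorem 3.

For $z\in Z$ choose $i$ and $u\in S_i(z)\cap P_i(z)$. Since $u\ne z_i$, there are an open set $O\ni z_i$ and a closed neighborhood $M$ of $z$ such that

$$u\in P_i(x),\qquad x_i\in O,\qquad\operatorname{Vis}(u,B_i(x))\cap O=\emptyset\qquad\text{for }x\in M.$$

Choose finitely many such quadruples $(i_j,u_j,O_j,M_j)$ so that the interiors of the $M_j$ cover $Z$. Put $J_i(x)=\{j:i_j=i,\ x\in M_j\}$, and consider the property

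(∗) for each $i$ there is $y\in B_i(x)$ with $[x_i,y]\subset O_j$ for all $j\in J_i(x)$.

It holds for $x$ near any $z\in Z$. Indeed, only finitely many $i$ matter. For $x$ near $z$ we have $J_i(x)\subset J_i(z)$, the point $x_i$ is near $z_i$, and $B_i(x)$ has points near $z_i$ because $B_i$ is l.s.c. After intersecting the $M_j$ with a small closed neighborhood of $Z$, we may assume that (∗) holds for all $x\in X$.

Define

$$\tilde B_i(x)=\operatorname{co}\big(B_i(x)\cup\{u_j:j\in J_i(x)\}\big).$$

Since the $M_j$ are closed, the graph of $\tilde B_i$ is a finite union of compact sets. So $\tilde B_i$ is a Kakutani map.

We claim that $x_i\in\tilde B_i(x)$ implies $x_i\in B_i(x)$. Otherwise

$$x_i=\theta w+(1-\theta)p,\qquad w\in B_i(x),\quad p\in\operatorname{co}\{u_j:j\in J_i(x)\},\quad0\le\theta<1.$$

Take $y$ as in (∗). Moving it along the segment, we may assume that $y\in\operatorname{Vis}(x_i,B_i(x))$. For $j\in J_i(x)$ we have $y\in O_j$, so $y$ is not visible from $u_j$. By convexity, $y'=y+t(p-y)\in B_i(x)$ for some $t\in(0,1)$. Then

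$$\frac{(1-\theta)y'+t\theta w}{1-\theta+t\theta}=\frac{(1-\theta)(1-t)y+tx_i}{(1-\theta)(1-t)+t}$$

is a point of $B_i(x)\cap[x_i,y]$ other than $y$. This contradicts the choice of $y$ and proves the claim.

The economy $(X_i,\tilde B_i,P_i)_{i\in I}$ therefore has feasible set $Z$. But $u_j\in\tilde B_{i_j}(x)\cap P_{i_j}(x)$ throughout $M_j$, and the interiors of the $M_j$ cover $Z$. This contradicts Theorem 3. □

**Remark.** For compact $X$, Theorem 7 gives [8, Theorem 5] without admissibility or perfect normality. A closed map with open fibers on a convex set is constant, because its fibers are both open and closed. Visible lower semicontinuity allows closed constraints that do move, as the next result shows.

**Corollary 8.** *In Corollary 4, condition* (C) *may be omitted if $S$ is visibly l.s.c. This is the case if $S(x)=\{u\in X:g(x,u)\le0\}\neq\emptyset$, where $g:X\times X\to R$ is continuous and strictly quasi-convex in $u$.*

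**Proof.** The first assertion is Theorem 7 for one agent. If the second fails, there are $u\in S(z)$ and nets $x_\alpha\to z$ and $y_\alpha\in\operatorname{Vis}(u,S(x_\alpha))$ with $y_\alpha\to y\ne u$. Then $y\in S(z)$, so $g(z,(u+y)/2)<0$. Hence $(u+y_\alpha)/2\in S(x_\alpha)$ eventually, contrary to the visibility of $y_\alpha$. □

We now prove the converse of Theorem 7.

**Theorem 9.** *Let $\Lambda$ be a convex subset of a metrizable t.v.s., $Y$ a compact convex subset of a t.v.s., and $F:\Lambda\multimap Y$ a map with nonempty convex values such that $\bar F$ is u.s.c. The following are equivalent:*

(a) *$F$ is visibly l.s.c.*

(b) *Every economy with $X_i=Y$ and $S_i=F\circ\tau_i$, where the $\tau_i:Y^I\to\Lambda$ are continuous, has an equilibrium.*

(c) *Every such economy with two agents has an equilibrium.*

**Proof.** Theorem 7 gives (a)⇒(b), and (b)⇒(c) is trivial. Suppose that (a) fails. Then there are $u\in F(\lambda_0)$, a closed neighborhood $V$ of $u$ in $Y$, a sequence $\lambda_n\to\lambda_0$, and points

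$$y_n\in\operatorname{Vis}(u,\bar F(\lambda_n))\setminus V,\qquad n\ge1.$$

The compact set $K_n=\bar F(\lambda_n)\cap V$ misses $[u,y_n]$. So it also misses $[u,v_n]$ for some $v_n\in F(\lambda_n)$ close to $y_n$.

Choose a continuous $\rho:Y\to[0,1]$ with $\rho(u)=1$ and $\rho=0$ outside $V$. For $x\in Y^2$ put

$$r(x)=1/\min\{\rho(x_1),\rho(x_2)\}\in[1,\infty].$$

For $i=1,2$ define $c_i:[1,\infty]\to\Lambda$ as follows. If $n\equiv i\pmod 2$ and $|t-n|\le2/3$, let $c_i(t)=\lambda_n$. Let $c_i$ be affine between these intervals and constant before the first, and let $c_i(\infty)=\lambda_0$. Then $c_i$ is continuous. Put $\tau_i=c_i\circ r$ and

$$P_i(x)=\begin{cases}[u,v_n]&\text{if }n\equiv i\ (\mathrm{mod}\ 2),\ |r(x)-n|<2/3\text{ and }x_i\notin[u,v_n],\\ \{u\}\setminus\{x_i\}&\text{if there is no such }n.\end{cases}$$

The set $P_i(x)$ is convex and does not contain $x_i$. The fiber of $u$ is $\{x:x_i\ne u\}$. Every other fiber is a union of the open sets occurring in the first line. So we have an economy.

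Let $x$ be feasible.

*Case 1:* $r(x)=\infty$. Then $\rho(x_i)=0$ for some $i$. So $x_i\ne u$, and $u\in P_i(x)\cap S_i(x)$.

*Case 2:* $r(x)<\infty$. Take $n$ with $|r(x)-n|<2/3$, and $i\equiv n\pmod2$. Then $S_i(x)=F(\lambda_n)$ and $x_i\in K_n$. So $v_n\in P_i(x)\cap S_i(x)$.

Thus there is no equilibrium, and (c) fails. □

**Final Remark.** The strategy sets in this paper are compact and the constraints are convex-valued. The results of [8] for noncompact domains and for rationally acyclic sets of maximizers are therefore not covered. The necessity in Theorem 9 uses two agents, and we do not assert it for a single QEP.
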